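# Minimum-Order Functional Observers for Linear Systems Beyond Time-Invariant Constructions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a functionally observable linear time-invariant system, the sum $q_0$ of the functional observability indices bounds the order of a linear time-invariant functional observer from below. Stability can force the order arbitrarily far above this bound. This paper shows that time variation reduces the excess to at most one state. Among continuously differentiable exponential observers with bounded gains, possibly nonlinear and time-varying, the minimum order at every prescribed decay rate is $q_0$ or $q_0+1$, and a linear periodic observer attains it. Which value occurs is decided by an optimal Floquet exponent of an explicit affine family of matrices. This exponent is evaluated by linear algebra, except when the family has a single-loop block of relative degree one. For linear observers with resets, the minimum order for exact estimation in finite time is always $q_0+1$.

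## I. Introduction

A functional observer estimates a few linear combinations of the state, ideally with far fewer integrators than a state observer. Let the plant be

$$
\dot x=Ax+Bu,\qquad y=Cx,\qquad z=Lx, \tag{1}
$$

with state $x\in\mathbb R^n$, known input $u$, measurement $y\in\mathbb R^p$ and target $z\in\mathbb R^r$. The basic question is how many states are needed to estimate $z$.

The question goes back to Luenberger [1]. It has been studied through canonical forms, invariant subspaces and partial realization [2]–[6], and Darouach [7] settled when order $r$ is possible. Recently, Fernando [8] showed that the least order allowed by the algebraic observer condition (A) is

$$
q_0=\sum_{j=1}^r\eta_j,
$$

where $\eta_1,\dots,\eta_r$ are the functional observability indices. In [9] he determined the least order that also meets the spectral condition (S), with the augmented functional matrix fixed before the poles are chosen.

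These results concern linear time-invariant observers. In that class stability can be expensive: Section VII gives a plant with $q_0=1$ for which $n-1$ states are needed. It is therefore unclear whether $q_0$, the order found in [9], or some smaller number measures the memory that estimation requires. To decide this, we admit all observers of the form

$$
\dot w=f(t,w,y,u),\qquad \hat z=h(t,w,y,u),\qquad w\in\mathbb R^q. \tag{2}
$$

Let $\nu(\alpha)$ be the least $q$ for which the error decays exponentially at a rate exceeding $\alpha\ge0$, under the smoothness and bounded-gain conditions of Definition 1. We prove that every functionally observable triple satisfies

$$
\nu(\alpha)=\begin{cases}q_0,&\lambda(\mathcal N)<-\alpha,\\ q_0+1,&\lambda(\mathcal N)\ge-\alpha.\end{cases}
$$

Here $\mathcal N$ is an affine family of matrices read from the first-dependence relations of [8]. The number $\lambda(\mathcal N)$ is the infimum of the leading Floquet exponent over periodic motions in this family.

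The contributions are as follows.

1. No Lipschitz estimator with fewer than $q_0$ states can track $z$ exactly. If $(A,B)$ is controllable, none can track $z$ asymptotically with bounded state.
2. Order $q_0+1$ always suffices. The observer is linear, smooth and periodic, with any period and any error monodromy matrix of positive determinant.
3. The error dynamics of all linear time-varying observers of order $q_0$ are characterized, which yields the formula above. The exponent $\lambda(\mathcal N)$ is evaluated apart from one type of block. For generic triples with $p,r\ge2$, order $q_0$ suffices at every rate unless $p+r$ divides $n-p$.
4. Linear observers with resets need exactly $q_0+1$ states to converge in finite time.

Several tools are borrowed. The time-varying observer equations are classical; see [10]. Removing derivatives of $y$ by integration by parts is the modulating-function method [11], used for deadbeat state estimation in [12]. Resets were used for finite-time state estimation in [13]. Evaluating $\lambda(\mathcal N)$ is a structured instance of Brockett's stabilization problem [14], [15], and for this auxiliary step we adapt ideas from [16] and [17].

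Two examples close the paper.

## II. Preliminaries and Problem Formulation

As in [8], we assume throughout that $r\ge1$, that the $p+r$ rows of $C$ and $L$ are independent, and that $(A,C,L)$ is functionally observable. The last assumption means that the rows of every $LA^k$ lie in the row space of $\mathcal O_C=(C;CA;\dots;CA^{n-1})$.

Inputs are piecewise continuous. We write $\Phi_N(t,s)$ for the transition matrix of $N(\cdot)$, $\rho$ for the spectral radius, and $\|\cdot\|_I$ for the supremum norm on an interval $I$.

### A. Functional observability indices

Following [8], examine the rows

$$
C_1,\dots,C_p,L_1,\dots,L_r;\quad C_1A,\dots,L_rA;\quad C_1A^2,\dots
$$

in this order, and retain each one that is independent of its predecessors. By [8, Lemma 1], the retained rows are

$$
C_iA^l\quad(0\le l<\mu_i),\qquad L_jA^k\quad(0\le k<\eta_j)
$$

for some positive integers $\mu_i,\eta_j$. Put $q_0=\sum_j\eta_j$.

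Let $\mathcal M_L$ be the stack of the retained rows $L_jA^k$. Choose $V\in\mathbb R^{n\times q_0}$ such that

$$
\mathcal M_LV=I,\qquad C_iA^lV=0\quad(0\le l<\mu_i). \tag{3}
$$

Index the unit vectors $e_{jk}$ of $\mathbb R^{q_0}$ like the rows of $\mathcal M_L$, and put

$$
\mathscr F_l=\operatorname{span}\{e_{jk}:k\ge l\}.
$$

Every examined row is a combination of retained rows that do not come after it. Hence, for $\zeta\in\mathscr F_l$,

$$
CA^kV\zeta=0\quad(0\le k\le l),\qquad LA^kV\zeta=0\quad(0\le k<l). \tag{4}
$$

### B. Observers

A system (2) with continuous $f$ and $h$ is called an *estimator* of order $q$.

**Definition 1 (Observer with rate $\alpha$).** Let $\alpha\ge0$. An estimator is an *observer with rate $\alpha$* if the following hold.

1. There are a differentiable map $\iota:\mathbb R^n\to\mathbb R^q$ and constants $K$ and $\beta>\alpha$ such that, for all $x(0)$, $w(0)$ and $u$, the solution exists for $t\ge0$ and
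$$
|\hat z(t)-z(t)|\le Ke^{-\beta t}\,|w(0)-\iota(x(0))|. \tag{5}
$$
2. The maps $f,h$ have continuous partial derivatives in $(w,y)$. These gains are bounded along the solution with $x\equiv0$, $u\equiv0$ and $w(0)=\iota(0)$.

The least order of an observer with rate $\alpha$ is denoted by $\nu(\alpha)$.

Linear observers arise from the equations

$$
\dot T+TA=NT+JC,\qquad L=PT+EC. \tag{6}
$$

A *solution of (6) of order $q$* consists of bounded continuous matrix functions $N,J,P,E$ and a continuously differentiable $T(t)\in\mathbb R^{q\times n}$, defined for $t\ge0$. It gives the estimator

$$
\dot w=Nw+Jy+TBu,\qquad \hat z=Pw+Ey. \tag{7}
$$

The error $\tilde w=w-Tx$ satisfies $\dot{\tilde w}=N\tilde w$ and $\hat z-z=P\tilde w$. Thus (7) is an observer with rate $\alpha$ provided that

$$
\|P(t)\Phi_N(t,0)\|\le Ke^{-\beta t}\quad\text{for some }\beta>\alpha. \tag{8}
$$

**Lemma 1 (Linearization).** If an observer of order $q$ with rate $\alpha$ exists, then (6) has a solution of order $q$ satisfying (8).

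*Proof.* Let $N,J,P,E$ be $f_w,f_y,h_w,h_y$ along the solution named in Definition 1. Take $u=0$ and $w(0)=\iota(x(0))$. Define $T(t)$ by letting $T(t)e^{At}$ be the derivative of $w(t)$ with respect to $x(0)$ at $x(0)=0$.

The variational equation is the first equation in (6). By (5), $\hat z\equiv z$ for these initial states, and differentiating this identity gives the second equation. Finally, fix $x(0)=0$. The derivative of $\hat z(t)$ with respect to $w(0)$ at $\iota(0)$ is $P(t)\Phi_N(t,0)$, so (5) gives (8). ∎

We determine $\nu(\alpha)$ in three steps: we exclude orders below $q_0$, describe all solutions of (6) of order $q_0$, and construct solutions of order $q_0+1$.

## III. A Lower Bound for Nonlinear and Time-Varying Observers

### A. Directions in which the target leads the measurement

Along $\operatorname{im}V$, the target moves before the measurement does. An observer must therefore already hold these directions in memory.

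**Lemma 2 (Lead of the target).** There are $K_0,\varepsilon_0>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$, $x(t_0)=V\zeta$, and $u=0$ on $I=[t_0,t_0+\varepsilon]$, then

$$
\|y\|_I\le K_0\,\varepsilon\,\|z\|_I,\qquad |\zeta|\le K_0\,\varepsilon^{1-n}\|z\|_I. \tag{9}
$$

*Proof.* Take $t_0=0$ and $\varepsilon\le1$, and put $|\zeta|_\varepsilon=\max_{j,k}\varepsilon^k|\zeta_{jk}|$. Since $k\le n-1$, we have $|\zeta|=O(\varepsilon^{1-n}|\zeta|_\varepsilon)$.

Expand $y(\varepsilon s)$ and $z(\varepsilon s)$, for $0\le s\le1$, to degree $n-1$ in $s$. Both remainders are $O(\varepsilon^n|\zeta|)=O(\varepsilon|\zeta|_\varepsilon)$.

By (4), $CA^kV\zeta$ depends only on the entries $\zeta_{jl}$ with $l<k$. Every Taylor coefficient $\varepsilon^kCA^kV\zeta/k!$ is therefore $O(\varepsilon|\zeta|_\varepsilon)$, and so is $\|y\|_I$.

By (3), the Taylor coefficients of $z_j(\varepsilon s)$ include $\varepsilon^k\zeta_{jk}/k!$ for all $k<\eta_j$. All norms on the polynomials of degree less than $n$ are equivalent. Hence $\|z\|_I\ge(\gamma-O(\varepsilon))|\zeta|_\varepsilon$ with a constant $\gamma>0$. Both inequalities follow for small $\varepsilon$. ∎

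**Lemma 3 (Separation of observer states).** For $u=0$ and all $t$, let $f$ and $h$ have Lipschitz constant $K$ in $(w,y)$ on a set $\Omega$. For every sufficiently small $\varepsilon>0$ there is a constant $K_1$, independent of $t_0$, such that

$$
|\zeta|\le K_1\big(|w(t_0)-w'(t_0)|+\|\hat z-z\|_I+\|\hat z'-z'\|_I\big) \tag{10}
$$

for any two solutions of (1)–(2) that have $u=0$ and stay in $\Omega$ on $I=[t_0,t_0+\varepsilon]$, and satisfy $x(t_0)-x'(t_0)=V\zeta$.

*Proof.* Let $\Delta$ denote differences between the two solutions. For $\varepsilon\le1$, Gronwall's inequality gives

$$
\|\Delta\hat z\|_I\le K'\big(|\Delta w(t_0)|+\|\Delta y\|_I\big),
$$

where $K'$ depends only on $K$. Lemma 2 applies to $\Delta x$, so

$$
\|\Delta z\|_I\le K'|\Delta w(t_0)|+K'K_0\varepsilon\|\Delta z\|_I+\|\hat z-z\|_I+\|\hat z'-z'\|_I.
$$

If $K'K_0\varepsilon\le1/2$, the second term can be absorbed on the left. The second inequality in (9) completes the proof. ∎

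**Corollary 1 (Linear case).** For any solution of (6) and every sufficiently small $\varepsilon$, there is $K_1$ such that, for all $t_0$ and $\zeta$,

$$
|\zeta|\le K_1\max_{t_0\le t\le t_0+\varepsilon}\big|P(t)\Phi_N(t,t_0)\,T(t_0)V\zeta\big|. \tag{11}
$$

In particular, $T(t)V$ has full column rank for every $t$, and $q\ge q_0$.

*Proof.* Apply Lemma 3 to (7), comparing the zero solution with the solution from $x(t_0)=V\zeta$, $w(t_0)=0$. ∎

### B. The bound without differentiability

Lemma 1 and Corollary 1 give $\nu(\alpha)\ge q_0$. The bound also holds under much weaker requirements than Definition 1.

**Theorem 1 (General lower bound).** For $u=0$, let $f$ and $h$ be Lipschitz in $(w,y)$ on bounded sets, uniformly in $t$. Then $q\ge q_0$ under either of the following conditions.

- (i) For every $x(0)$ there is a $w(0)$ such that, with $u=0$, $\hat z=z$ on some interval $[0,\tau]$ with $\tau>0$.
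- (ii) The pair $(A,B)$ is controllable. For some fixed $x(0)$ and $w(0)$, every bounded input that keeps $x$ bounded yields a bounded $w$ and $\hat z(t)-z(t)\to0$.

*Proof.* We attach one solution to each $\zeta$ in the unit ball of $\mathbb R^{q_0}$.

Under (i), take $x(0)=V\zeta$, $u=0$, and a $w(0)$ that gives exact tracking. Let $Z_R$ be the set of $\zeta$ for which $\hat z=z$ and $|w|\le R$ on $[0,1/R]$.

Under (ii), choose a bounded input, $2$-periodic for $t\ge2$, such that $x(2m)=V\zeta$ and $u=0$ on $[2m,2m+1]$ for all integers $m\ge1$. Let $Z_R$ be the set of $\zeta$ for which $|w(t)|\le R$ for all $t$.

In both cases $Z_1,Z_2,\dots$ cover the ball, so some $Z_R$ has positive outer Lebesgue measure. For $\zeta\in Z_R$, the values $(w,y)$ on the stated intervals lie in one bounded set $\Omega$. Fix $\varepsilon\le1/R$ and $K_1$ as in Lemma 3.

For $0<\delta<1$, take a maximal subset of $Z_R$ with mutual distances at least $\delta$. It is finite. The $\delta$-balls around its points cover $Z_R$, so it has at least $K_2\delta^{-q_0}$ elements, with $K_2>0$ independent of $\delta$.

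Put $t_0=0$ in case (i), and $t_0=2m$ with $m$ large in case (ii). The errors of these finitely many solutions are then at most $\delta/(4K_1)$ on $[t_0,t_0+\varepsilon]$. By (10), their states $w(t_0)$ have mutual distances at least $\delta/(2K_1)$. A ball of radius $R$ in $\mathbb R^q$ contains only $O(\delta^{-q})$ such points. Letting $\delta\to0$ gives $q\ge q_0$. ∎

## IV. Complete Family of Error Dynamics at Order $q_0$

Define

$$
N_0=\mathcal M_LAV,\qquad c_i=C_iA^{\mu_i}V,\qquad P_0=LV.
$$

Thus $c_i$ lists the coefficients of the functional rows in the first-dependence relation of $C_i$, and $P_0$ selects the entries $(j,0)$. Put

$$
\mathcal N=N_0+\mathcal V,\qquad \mathcal V=\Big\{\sum_{i=1}^p\theta_ic_i:\ \theta_i\in\mathscr F_{\mu_i-1}\Big\}. \tag{12}
$$

For constant coefficients, affine parameterizations of this kind are familiar from partial realization theory [4], [6]. The next result shows that time variation allows every smooth periodic motion within $\mathcal N$, and no motion outside it.

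**Theorem 2 (Solutions of order $q_0$).**

- (a) Every smooth periodic $N:\mathbb R\to\mathcal N$ belongs to a smooth solution of (6) with the same period and with $P=P_0$. The rows of $T$ lie in $\operatorname{row}(\mathcal O_C)$. If $N$ is constant, so is the solution.
- (b) For every solution of (6) of order $q_0$, the matrix $S=TV$ is invertible, and $\bar N=S^{-1}(NS-\dot S)$ takes its values in $\mathcal N$. If (8) holds, then $\|\Phi_{\bar N}(t,0)\|=O(e^{-\beta t})$.

*Proof of (a).* Write $N=N_0+\sum_i\theta_ic_i$, with $\theta_i(t)\in\mathscr F_{\mu_i-1}$ depending linearly on $N(t)-N_0$. In the basis of retained rows,

$$
\mathcal M_LA=N_0\mathcal M_L+\sum_{i,l}\pi_{il}\,C_iA^l,\qquad
C_{m}A^{\mu_{m}}=c_{m}\mathcal M_L+\sum_{i,l}\phi_{m}^{il}\,C_iA^l,
$$

with columns $\pi_{il}$ and scalars $\phi_m^{il}$. Here and below, $l$ runs over $0\le l<\mu_i$. Set

$$
T=\mathcal M_L+\sum_{i,l}\Theta_{il}\,C_iA^l, \tag{13}
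$$

where $\Theta_{i,\mu_i-1}=\theta_i$ and, for $l=\mu_i-1,\dots,0$,

$$
\Theta_{i,l-1}=N\Theta_{il}-\dot\Theta_{il}-\pi_{il}-\sum_{m=1}^p\phi_m^{il}\theta_m. \tag{14}
$$

Expand $\dot T+TA-NT$ in the retained rows. The coefficient of $\mathcal M_L$ is $N_0+\sum_i\theta_ic_i-N=0$. By (14), the coefficient of $C_iA^l$ is zero for $l\ge1$ and is $-\Theta_{i,-1}$ for $l=0$. The first equation in (6) thus holds with $J=-(\Theta_{1,-1},\dots,\Theta_{p,-1})$.

For the second equation we use three facts.

- The entry $(j,k)$ of $\pi_{il}$ is the coefficient of $C_iA^l$ in $L_jA^{k+1}$. It vanishes unless $l\le k+1$, so $\pi_{il}\in\mathscr F_{l-1}$.
- If $\phi_m^{il}\ne0$, then $l\le\mu_m$, so $\theta_m\in\mathscr F_{l-1}$.
- We have $N\mathscr F_l\subseteq\mathscr F_{l-1}$. For $N_0$ this follows from (4). Also by (4), $c_i\mathscr F_l=0$ unless $l<\mu_i$, and in that case $\theta_i\in\mathscr F_l$.

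Descending induction in (14) now gives $\Theta_{il}\in\mathscr F_l$. Since $P_0\mathscr F_1=0$ and $P_0\mathcal M_L=L$, the second equation holds with $E=-P_0(\Theta_{10},\dots,\Theta_{p0})$. The rows of (13) lie in $\operatorname{row}(\mathcal O_C)$ by functional observability.

*Proof of (b).* Corollary 1 shows that $S$ is invertible. Put $\bar T=S^{-1}T$ and $\bar J=S^{-1}J$. Since $CV=0$, multiplying $L=PT+EC$ by $V$ gives $PS=P_0$. Hence

$$
\dot{\bar T}+\bar TA=\bar N\bar T+\bar JC,\qquad L=P_0\bar T+EC,\qquad \bar TV=I. \tag{15}
$$

Multiplying the first equation by $V$ gives $\bar N=\bar TAV$.

Let $\mathscr R_k$ be the span of the retained rows of power at most $k$. We claim that the row $\bar T_{jk}(t)$ lies in $\mathscr R_k$ for all $t$. In view of $\bar TV=I$, this says that $\bar T_{jk}-L_jA^k$ is a combination of retained rows $C_iA^l$ with $l\le k$.

For $k=0$ the claim follows from the second equation in (15). Assume it for all rows of power at most $k$, and let $k+1<\eta_j$. By (4), row $(j,k)$ of $\bar N=\bar TAV$ is $e_{j,k+1}^{\mathsf T}$ plus a row that vanishes on $\mathscr F_{k+1}$. Row $(j,k)$ of the first equation in (15) therefore expresses $\bar T_{j,k+1}$ through $\dot{\bar T}_{jk}$, $\bar T_{jk}A$, the rows of $C$, and rows of $\bar T$ of power at most $k$. All of these lie in $\mathscr R_{k+1}$, which proves the claim.

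Thus $\bar T$ has the form (13) with $\Theta_{il}\in\mathscr F_l$. By (3),

$$
\bar N=\bar TAV=N_0+\sum_i\Theta_{i,\mu_i-1}c_i\in\mathcal N.
$$

Finally, $\Phi_{\bar N}(t_0,0)=S(t_0)^{-1}\Phi_N(t_0,0)S(0)$. Inserting $\zeta=\Phi_{\bar N}(t_0,0)\zeta_0$ in (11) and using (8) gives $|\zeta|\le K_1Ke^{-\beta t_0}|S(0)\zeta_0|$. ∎

## V. Construction of Observers With One Additional State

Let $(N_0,J_0,P_0,E_0,T_0)$ be the constant solution from Theorem 2(a). It tracks $z$ exactly when correctly initialized, but $N_0$ may be unstable. We add a scalar state that alternately measures the error and corrects it.

### A. Measuring the error with one integrator

Since the rows of $T_0$ lie in $\operatorname{row}(\mathcal O_C)$, we can write $T_0=\sum_{k=0}^{n-1}G_kCA^k$. For a smooth row $a(t)\in\mathbb R^{1\times q_0}$, define

$$
\ell=\sum_{k=1}^{n-1}\sum_{l=0}^{k-1}(-1)^la^{(l)}G_kCA^{k-1-l},\qquad
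J_1=-\sum_{k=0}^{n-1}(-1)^ka^{(k)}G_k.
$$

In $\dot\ell+\ell A$, the sum over $l$ telescopes to $aG_kCA^k-(-1)^ka^{(k)}G_kC$. Hence

$$
\dot\ell+\ell A=aT_0+J_1C. \tag{16}
$$

Let a smooth column $g(t)$ and a smooth scalar $\omega(t)$ vanish on the support of $a$. Since $\ell$ vanishes outside that support, $g\ell=0$ and $\omega\ell=0$. By (16), equations (6) then hold with

$$
T=\begin{pmatrix}T_0\\ \ell\end{pmatrix},\quad
N=\begin{pmatrix}N_0&g\\ a&\omega\end{pmatrix},\quad
J=\begin{pmatrix}J_0\\ J_1\end{pmatrix},\quad
P=\begin{pmatrix}P_0&0\end{pmatrix},\quad E=E_0. \tag{17}
$$

Only the design function $a$ is differentiated. The observer (7) uses no derivative of $y$ or $u$.

### B. Assignment of the error dynamics

**Theorem 3 (One additional state suffices).** Let $\tau>0$, and let $\Psi$ be any real square matrix of size $q_0+1$ with $\det\Psi>0$. Then (6) has a smooth $\tau$-periodic solution of order $q_0+1$ with $\Phi_N(\tau,0)=\Psi$.

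*Proof.* Use (17), and on $[0,\tau]$ express the error in the coordinates $\operatorname{diag}(e^{-N_0t},1)\,\tilde w$. Its system matrix becomes

$$
\begin{pmatrix}0&e^{-N_0t}g\\ ae^{N_0t}&\omega\end{pmatrix}.
$$

Let $\psi$ be a smooth scalar pulse with integral one and compact support in $(0,\tau)$. Let $v\in\mathbb R^{q_0}$ and $\delta>0$. Applied separately, the choices

$$
a=\psi\,v^{\mathsf T}e^{-N_0t},\qquad g=\psi\,e^{N_0t}v,\qquad \omega=\psi\log\delta
$$

produce the respective transition matrices

$$
\begin{pmatrix}I&0\\ v^{\mathsf T}&1\end{pmatrix},\qquad
\begin{pmatrix}I&v\\ 0&1\end{pmatrix},\qquad
\begin{pmatrix}I&0\\ 0&\delta\end{pmatrix}. \tag{18}
$$

The first two types are closed under inversion and include all elementary shears involving the last coordinate. Their commutators include all other elementary shears. By Gaussian elimination, every matrix of determinant one is a finite product of these two types. With the third type, every matrix of positive determinant is obtained.

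Factor $\operatorname{diag}(e^{-N_0\tau},1)\Psi$ in this way. Realize the factors, from right to left, by successive pulses with disjoint supports, and extend the coefficients periodically. ∎

### C. Finite-time convergence

A *linear observer with resets* obeys (6)–(7) except at times $t_k>0$, finitely many in each bounded interval. At these times its coefficients have one-sided limits and

$$
w(t_k^+)=R_kw(t_k^-)+Q_ky(t_k),\qquad T(t_k^+)=R_kT(t_k^-)+Q_kC.
$$

The second equation makes resets preserve exact tracking, since it gives $\tilde w(t_k^+)=R_k\tilde w(t_k^-)$.

**Theorem 4 (Minimum order for finite-time estimation).** Let $\tau>0$. The least order of a linear observer with resets that gives $\hat z(t)=z(t)$ for all $t>\tau$, all initial states and all inputs is $q_0+1$.

*Proof.* *Upper bound.* Use (17). Outside the support of $a$ we have $\ell=0$, so the reset

$$
R=\begin{pmatrix}I&v\\0&0\end{pmatrix},\qquad Q=0
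$$

is admissible there for every $v$. A first reset with $v=0$ clears the last error component.

Now work in the coordinates of the preceding proof, and take the unit vectors $e$ of $\mathbb R^{q_0}$ in turn. A pulse $a=\psi\,e^{\mathsf T}\exp(-N_0t)$ copies the corresponding error component into the last one. A reset at a later time $t$, with $v=-\exp(N_0t)\,e$, sets both to zero and leaves the others unchanged. After $q_0$ such rounds within $(0,\tau)$, the error is zero.

*Lower bound.* Suppose that $q\le q_0$. Inequality (11) applies on a short reset-free interval to the right of any time $t$. Hence $T(t^+)V$ is injective, and $q=q_0$. The identity $T(t_k^+)V=R_kT(t_k^-)V$ then shows that every $R_k$ is invertible.

A nonzero initial error therefore gives $\tilde w(\tau^+)=T(\tau^+)V\zeta$ with $\zeta\ne0$. By (11), $\hat z-z$ does not vanish identically after $\tau$. ∎

## VI. The Minimum Order at a Prescribed Rate

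### A. The exact criterion

For an affine space $\mathcal N$ of square matrices, define

$$
\lambda(\mathcal N)=\inf\ \frac1\tau\log\rho\big(\Phi_N(\tau,0)\big)\in[-\infty,\infty). \tag{19}
$$

The infimum is over all $\tau>0$ and all piecewise continuous $N:[0,\tau]\to\mathcal N$. The transition matrix depends continuously on $N$ in $L^1$. The infimum is therefore unchanged if $N$ is required to be smooth and $\tau$-periodic, with $\tau$ rational.

**Theorem 5 (Minimum observer order).** Let $(A,C,L)$ be functionally observable, let $\mathcal N$ be the family (12), and let $\alpha\ge0$. Over all observers of Definition 1,

$$
\nu(\alpha)=\begin{cases}q_0,&\lambda(\mathcal N)<-\alpha,\\ q_0+1,&\lambda(\mathcal N)\ge-\alpha.\end{cases}
$$

The minimum is attained by a linear observer with smooth periodic coefficients.

*Proof.* Lemma 1 and Corollary 1 give $\nu(\alpha)\ge q_0$. Theorem 3 with $\Psi=e^{-(\alpha+1)\tau}I$ gives a periodic observer of order $q_0+1$ with rate $\alpha$.

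If $\lambda(\mathcal N)<-\alpha$, some smooth $\tau$-periodic $N$ with values in $\mathcal N$ has $\rho(\Phi_N(\tau,0))<e^{-\alpha\tau}$. Theorem 2(a) turns it into a periodic observer of order $q_0$ satisfying (8).

Conversely, suppose that an observer of order $q_0$ with rate $\alpha$ exists. Lemma 1 and Theorem 2(b) give a continuous $\bar N$ with values in $\mathcal N$ and $\|\Phi_{\bar N}(\tau,0)\|=O(e^{-\beta\tau})$, where $\beta>\alpha$. Letting $\tau\to\infty$ in (19) yields $\lambda(\mathcal N)\le-\beta<-\alpha$. ∎

**Remark 1 (What the order counts).** As usual for time-varying systems, time is not counted as a state. Adjoining a clock gives an autonomous nonlinear estimator with at most $q_0+2$ states, whose error decays exponentially from every initial state. Theorem 1 covers autonomous estimators as well. The gains constructed here are bounded but may be large, and no claim of optimal noise sensitivity is made.

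### B. Evaluation of the exponent

Call an affine family of $d\times d$ matrices *irreducible* if its only common invariant subspaces are $0$ and $\mathbb R^d$. The next lemma uses high-gain limits as in [17]. It also uses an idea of Bochi and Morris [16]: growth rates are brought together by steering a fast subspace into a slow one.

**Lemma 4 (Equalization of exponents).** Let $\mathcal N=N_0+\mathcal V$ be any irreducible affine family of $d\times d$ matrices. If $\mathcal V$ contains a rank-one matrix $bc$ with $cb=0$, then

$$
\lambda(\mathcal N)=\inf_{N\in\mathcal N}\frac{\operatorname{tr}N}{d}.
$$

*Proof.* Liouville's formula gives the inequality $\ge$.

For the converse, a *word* is a finite product of factors $e^{tN}$, with $t\ge0$ and $N\in\mathcal N$, and factors $I+sbc$, with $s\in\mathbb R$. Its duration is the sum of the times $t$. Since $e^{\delta(N_0+sbc/\delta)}\to I+sbc$ as $\delta\downarrow0$, every word $M$ of duration $\tau>0$ satisfies

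$$
\lambda(\mathcal N)\le\tau^{-1}\log\rho(M). \tag{20}
$$

*Step 1: For every projection $\Pi\ne0,I$, some word $X$ satisfies $D(X):=\det(\Pi X|_{\operatorname{im}\Pi})=0$.*

Suppose not. For words $X_1,X_2$, the function $s\mapsto D(X_1(I+sbc)X_2)$ is affine and has no zero, so it is constant. This identity is analytic in the times occurring in $X_1,X_2$, and hence persists for negative times. It thus holds for all $X_1,X_2$ in the group $\mathcal G$ generated by the words.

For $Y_1,Y_2\in\mathcal G$, put $\hat b_i=Y_ib$, $\hat c_i=cY_i^{-1}$ and $\Gamma_{ij}=\hat c_i\Pi\hat b_j$. Then

$$
\begin{aligned}
1&=D\big((I+s_1\hat b_1\hat c_1)(I+s_2\hat b_2\hat c_2)\big)
=\det\left(I_2+\begin{pmatrix}s_1&s_1s_2\hat c_1\hat b_2\\0&s_2\end{pmatrix}\Gamma\right)\\
&=1+s_1\Gamma_{11}+s_2\Gamma_{22}+s_1s_2\big(\hat c_1\hat b_2\,\Gamma_{21}+\det\Gamma\big)
\end{aligned}
$$

for all $s_1,s_2$. Therefore $\Gamma_{11}=\Gamma_{22}=0$ and

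$$
\big(\hat c_1(I-\Pi)\hat b_2\big)\big(\hat c_2\Pi\hat b_1\big)=0. \tag{21}
$$

By irreducibility, $\mathcal Gb$ spans all columns and $c\mathcal G$ spans all rows. Each factor in (21) is thus nonzero for some pair $(Y_1,Y_2)$.

Scaling all parameters of $Y\in\mathcal G$ by $\sigma$ gives an analytic curve $Y(\sigma)$ from $I$ to $Y$, and $Y(1-\sigma)Y'(\sigma)$ joins $Y$ to $Y'$. Hence any two pairs lie on one analytic curve in $\mathcal G\times\mathcal G$. Along a suitable curve, the factors in (21) are nonzero analytic functions with zero product, a contradiction.

*Step 2: The exponents can be made nearly equal.*

For a word $M$ of duration $\tau>0$, write the moduli of its eigenvalues as $e^{\tau\lambda_1}\ge\dots\ge e^{\tau\lambda_d}$. Put

$$
\Lambda_k=\lambda_1+\dots+\lambda_k=\tau^{-1}\log\rho(\wedge^kM),\qquad
F(M)=\sum_{k=1}^{d-1}\Big(\Lambda_k-\frac kd\Lambda_d\Big)\ge0.
$$

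Fix $\gamma>\inf_{\mathcal N}\operatorname{tr}N$. Words with $\Lambda_d<\gamma$ exist. Let $F_*$ be the infimum of $F$ over them.

Take such a word $M$, and suppose that $\delta=\lambda_k-\lambda_{k+1}>0$. Let $\Pi$ be the real spectral projection for its first $k$ eigenvalues. Take $X$ from Step 1 and set $M_m=M^mXM^m$. As $m\to\infty$, we have $\Lambda_d(M_m)\to\Lambda_d(M)$. Gelfand's formula gives $\limsup\Lambda_i(M_m)\le\Lambda_i(M)$ for every $i$.

The dominant eigenvalue of $\wedge^kM$ is simple, with spectral projection $Q=\wedge^k\Pi$. Its other eigenvalues have modulus at most $e^{\tau(\Lambda_k-\delta)}$. Since $Q(\wedge^kX)Q=D(X)Q=0$, the leading term of $\wedge^kM_m$ vanishes. Consequently,

$$
\limsup_{m\to\infty}\Lambda_k(M_m)\le\Lambda_k(M)-\delta/2,
$$

and so $F_*\le F(M)-\delta/2$.

Every gap of $M$ is therefore at most $2(F(M)-F_*)$, which gives

$$
\lambda_1(M)\le\gamma/d+2(d-1)(F(M)-F_*).
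$$

Letting $F(M)\to F_*$ and using (20) yields $\lambda(\mathcal N)\le\gamma/d$. ∎

Return to the family (12). Choose a basis in which all its members are block triangular. The diagonal block families $\mathcal N_s=N_s+\mathcal V_s$, of sizes $d_s$ for $s=1,2,\dots$, are to be irreducible whenever $\mathcal V_s\ne0$.

Such a basis can be found by linear algebra. A nonzero $\mathcal V_s$ contains a rank-one matrix $bc$, so every invariant subspace contains $b$ or lies in $\ker c$. Compute the smallest invariant subspace containing $b$ and the largest one in $\ker c$. Either one of them splits the block further, or the block is irreducible.

**Theorem 6 (Blockwise evaluation).** We have $\lambda(\mathcal N)=\max_s\lambda(\mathcal N_s)$. Moreover:

- (i) If $\mathcal V_s=0$, then $\lambda(\mathcal N_s)$ is the largest real part of an eigenvalue of $N_s$.
- (ii) If $\mathcal V_s\ne0$ and all its members have trace zero, then $\lambda(\mathcal N_s)=\operatorname{tr}N_s/d_s$.
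- (iii) If some member of $\mathcal V_s$ has nonzero trace, and either $d_s=1$ or $\dim\mathcal V_s\ge2$, then $\lambda(\mathcal N_s)=-\infty$.

*Proof.* The spectral radius of a block triangular transition matrix is the largest among its diagonal blocks. This gives $\lambda(\mathcal N)\ge\max_s\lambda(\mathcal N_s)$.

The space $\mathcal V$ is spanned by rank-one matrices, and a block triangular matrix of rank one has at most one nonzero diagonal block. The diagonal blocks can therefore be prescribed independently. Nearly optimal choices with rational periods have a common period, which gives the reverse inequality.

Case (i) is immediate, as is case (iii) with $d_s=1$. In case (ii), Lemma 4 applies to any rank-one member of $\mathcal V_s$.

Suppose finally that $\dim\mathcal V_s\ge2$. Write $\mathcal V_s=\sum_i\mathscr B_i\bar c_i$, where $\mathscr B_i$ and $\bar c_i$ are the $s$th block components of $\mathscr F_{\mu_i-1}$ and $c_i$, and omit zero terms. The subspaces $\mathscr B_i$ are nested. If one has dimension at least two, it contains $b\ne0$ with $\bar c_ib=0$. Otherwise they all equal one line $\mathbb Rb$, and the $\bar c_i$ span at least two dimensions. Some nonzero combination $c$ of them then satisfies $cb=0$. Lemma 4 applies in both cases, and in case (iii) the trace is unbounded below. ∎

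**Remark 2 (The remaining block).** Theorem 6 omits only the blocks with $\mathcal V_s=\mathbb R\,bc$, $cb\ne0$ and $d_s\ge2$. These are single feedback loops of relative degree one. We do not evaluate (19) for them. Theorems 1–5 hold whether or not they occur.

### C. The classical cases and the generic case

**Corollary 2 (Darouach and Luenberger cases).** If $q_0=r$, then $\nu(\alpha)=r$ when a linear time-invariant observer of order $r$ with rate $\alpha$ exists, and $\nu(\alpha)=r+1$ otherwise. If $r=n-p$, then $\nu(\alpha)=n-p$ for every $\alpha$.

*Proof.* If $q_0=r$, then $\mathscr F_1=0$. Thus $\mathcal N=\{N_0+\Theta\bar C\}$, where $\Theta$ is free and $\bar C$ stacks the $c_i$ with $\mu_i=1$. All members agree on the unobservable subspace of $(N_0,\bar C)$ and leave it invariant.

Hence $\lambda(\mathcal N)<-\alpha$ forces the unobservable eigenvalues into $\operatorname{Re}s<-\alpha$. A constant $\Theta$ places the other eigenvalues there, and Theorem 2(a) gives a time-invariant observer. The first assertion now follows from Theorem 5.

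If $r=n-p$, then $q_0=r$ and $(A,C)$ is observable, so the reduced-order observer of [1] applies. ∎

**Corollary 3 (Generic triples).** Let $p,r\ge2$, and write $n=\kappa(p+r)+\sigma$ with $\kappa\ge1$ and $0\le\sigma<p+r$. For all $(A,C,L)$ outside a proper algebraic subset,

$$
q_0=\kappa r+\max(0,\sigma-p),
$$

and the following hold.

- If $\sigma\ne p$, then $\nu(\alpha)=q_0$ for every $\alpha\ge0$.
- If $\sigma=p$, then $\nu(\alpha)=q_0$ when $N_0+\alpha I$ is Hurwitz, and $\nu(\alpha)=q_0+1$ otherwise.

*Proof.* Take $(C;L)=(I_{p+r}\ \ 0)$ and $e_m^{\mathsf T}A=e_{m+p+r}^{\mathsf T}$ for $m\le n-p-r$. The first $n$ examined rows are then independent, so this property is generic, as is observability. It gives the stated $q_0$. On this generic set, $N_0$ and the $c_i$ are rational in the data.

In the chosen example the last $p+r$ rows of $A$ are free. Hence the $c_i$ and the rows $(j,\eta_j-1)$ of $N_0$ can be assigned arbitrarily.

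If $\sigma=p$, then $\mu_i=\kappa+1$ and $\eta_j=\kappa$ for all $i,j$. Thus $\mathcal N=\{N_0\}$, and Theorem 5 applies.

If $\sigma\ne p$, then $\mu_p=\eta_1$, so $bc_p\in\mathcal V$ for $b=e_{1,\eta_1-1}$. The free rows can be chosen to make $(N_0,b,c_p)$ a single integrator chain. This triple is therefore generically controllable and observable, which makes $\mathcal N$ irreducible. Generically, $c_pb\ne0$ as well.

It remains to check that $\dim\mathcal V\ge2$. For $\sigma<p$, we have $\dim\mathscr F_{\mu_p-1}=r\ge2$. For $\sigma>p$, the space $\mathcal V$ contains $bc_1$ and $bc_2$, which are generically independent. Theorem 6(iii) gives $\lambda(\mathcal N)=-\infty$. ∎

## VII. Examples

### A. Two states in place of $n-1$

For $n\ge3$, consider

$$
z^{(n)}=u,\qquad y=\dot z-z,
$$

with state $(z,\dot z,\dots,z^{(n-1)})$. Here $LA=L+C$ and $L=-\sum_{k<n}CA^k$. The triple is functionally observable, with $q_0=1$ and $\mathcal N=\{1\}$. By Theorem 5,

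$$
\nu(\alpha)=2\qquad\text{for every }\alpha\ge0.
$$

By contrast, take a linear time-invariant observer of order $q$. Its transfer function from $y$ to $\hat z$ is $\varphi/\chi$, with $\chi$ Hurwitz and $\deg\varphi\le\deg\chi\le q$. For $u=0$, the target is an arbitrary polynomial of degree less than $n$. Convergence therefore requires that $s^n$ divide $(s-1)\varphi(s)-\chi(s)$. This polynomial is nonzero at $s=1$ and has degree at most $q+1$. Hence $q\ge n-1$.

The periodic observer given by (17) is

$$
\begin{aligned}
\dot w_1&=w_1+y+g(t)w_2,\qquad \hat z=w_1,\\
\dot w_2&=\omega(t)w_2+a(t)(w_1-u)+\Big(\sum_{k=0}^{n-1}(-1)^ka^{(k)}(t)\Big)y.
\end{aligned}
$$

Let $\psi_1,\dots,\psi_4$ be smooth pulses with integral one, supported inside the successive quarters of $(0,1)$. Set

$$
a=(\psi_1+\psi_3)e^{-t},\qquad g=-\psi_2e^{t},\qquad \omega=-(2\beta+1)\psi_4,
$$

and extend with period one. By (18),

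$$
\Phi_N(1,0)=\begin{pmatrix}0&-e\\ e^{-2\beta-1}&0\end{pmatrix},
$$

whose eigenvalues are $\pm\mathrm ie^{-\beta}$. The error is thus $O(e^{-\beta t})$ for any chosen $\beta$, and for every $n$.

### B. An order that depends on the rate

Consider the six-state plant

$$
\dddot z=-3\ddot z+u,\qquad \dddot y=z.
$$

It is observable, with $\mu_1=\eta_1=q_0=3$, and

$$
\mathcal N=\left\{\begin{pmatrix}0&1&0\\0&0&1\\ \theta&0&-3\end{pmatrix}:\theta\in\mathbb R\right\}.
$$

The polynomial $s^3+3s^2-\theta$ is never Hurwitz. By Theorem 2(b), no constant solution of (6) of order three gives an observer. However, $\mathcal N$ is irreducible, and Theorem 6(ii) gives $\lambda(\mathcal N)=-1$. Consequently,

$$
\nu(\alpha)=3\quad(0\le\alpha<1),\qquad \nu(\alpha)=4\quad(\alpha\ge1).
$$

## VIII. Conclusion

For a functionally observable linear plant, the functional observability indices determine the memory needed for estimation to within one state. Over continuously differentiable exponential observers with bounded gains, the minimum order is $q_0$ when $\lambda(\mathcal N)<-\alpha$ and $q_0+1$ otherwise. Linear periodic observers attain it, so nonlinearity brings no further reduction in this class. For linear observers with resets, finite-time estimation requires exactly $q_0+1$ states. The exponent $\lambda(\mathcal N)$ was evaluated except on single-loop blocks of relative degree one.
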